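\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.25in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Identification of treatment effects in a linear factor model\\ by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Fusejima and Ishihara (2025) that nonlinear transformations of time-invariant covariates identify the average treatment effect on the treated in a linear factor model with a fixed number of periods. A combination of outcomes that removes the factors satisfies an observable moment condition, and a dimension count shows that no other combination does. The proof does not solve for the loadings or the factors, and it does not factorize the moment matrix. We also derive both of the accompanying estimation theorems from one matrix inequality. This closes a gap in the original proof of the rate for the regularized estimator and needs only consistency of the weighting matrix.
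\end{abstract}

\section{Introduction}\label{sec:intro}

Panel data let a researcher remove unobserved heterogeneity by combining the outcomes of one unit across periods. In the difference in differences method the weights are known in advance, because any weights that sum to zero remove an additive individual effect. In a linear factor model the right weights depend on the unknown factors and have to be learned from the data. \citet{FI}, henceforth FI, show that this can be done in a short panel by using nonlinear transformations of time-invariant covariates as instruments. Their main theorem identifies the average treatment effect on the treated (ATT) under a rank condition on an observable moment matrix. Two further theorems give expansions of the resulting estimators.

In this paper, we give a simpler proof of the main theorem under the same assumptions. The proof in FI has five steps. It projects the unobserved loadings on the covariates, solves for the residual loadings, factorizes the moment matrix into two unobserved matrices, solves weighted normal equations for the factors, and recombines the pieces by the reverse-order law for Moore--Penrose inverses. Our proof uses none of these steps.

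The idea is to compare two linear spaces of weights. The weights that remove $r$ factors form a space of codimension at most $r$. By the rank condition, the weights that satisfy the moment condition form a space of codimension at least $r$. The first space lies inside the second, so they are equal. Thus the data reveal exactly which weights remove the factors, and these weights can be applied to the treated units.

We then turn to estimation. FI analyze their Moore--Penrose estimator in two cases and their ridge estimator by a third argument, with the help of two lemmas of four parts each. We cover all three situations with a single inequality. The inequality also delivers the rate that FI state for the ridge estimator, which does not follow from the bounds in their proof (Remark \ref{rem:gap}).

This paper builds on several earlier ideas. Removing factors by a linear combination of periods is the quasi-differencing of \citet{HNR} and \citet{ALS}, which \citet{CK} and \citet{BB} apply to treatment effects. Apart from FI, the closest study is \citet{IKM}. Their Theorem 1 shows that the solutions of an observable moment equation are exactly the coefficients that remove the factors, which they call bridge functions, and we borrow this viewpoint. Their theorem does not cover the present setting, since it uses later outcomes as instruments and imposes independence conditions on the errors. They obtain the existence of a bridge function from the rank of the factor matrix, and the validity of every solution from further rank conditions, one of them on the second moments of the loadings and covariates. Our count gives existence and validity at once and involves no moment of the loadings. In the estimation part, writing the target in the range of the transposed matrix is the standard source condition of regularization theory; see \citet{EHN}, and \citet{Taut} for regularization with a noisy operator. Our error decomposition is a ridge version of the one that \citet{Wedin} uses for pseudo-inverses. The three theorems below are due to FI, and our contribution lies in their proofs.

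Section \ref{sec:set} describes the model. Section \ref{sec:id} explains the dimension count and states the main theorem, Section \ref{sec:est} treats the estimators, and Section \ref{sec:con} closes the paper. The Appendix contains the complete proofs, which use no result of FI.

\section{Settings}\label{sec:set}

We keep the model and notation of FI. Units $i=0,\ldots,N-1$ are observed in periods $s=-T_0,\ldots,T_1$, where $T_0$ and $T_1$ are fixed. Unit $i$ has potential outcomes $Y_{is}(0)$ and $Y_{is}(1)$, covariates $Z_i\in\mathbb R^d$ with support $\mathcal Z$, and a group indicator $D_i\in\{0,1\}$. Units with $D_i=1$ are treated from period $0$ onward.

\begin{assumption}\label{a1}
The units are independent. The observed outcome $Y_{is}$ equals $Y_{is}(1)$ if $D_i=1$ and $s\ge0$, and equals $Y_{is}(0)$ otherwise. For all $i$ and $s$,
\begin{equation}\label{eq:model}
Y_{is}(0)=b_s'Z_i+F_s'\lambda_i+\epsilon_{is},
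\end{equation}
where $b_s\in\mathbb R^d$ and the factors $F_s\in\mathbb R^r$ are non-random, and the loadings $\lambda_i\in\mathbb R^r$ and errors $\epsilon_{is}\in\mathbb R$ are unobserved.
\end{assumption}

\begin{assumption}\label{a2}
The errors satisfy $E[\epsilon_{is}|D_i,Z_i]=0$. The matrix $E[Z_iZ_i'|D_i=0]$ is nonsingular, and $(D_i,Z_i)$ has support $\{0,1\}\times\mathcal Z$.
\end{assumption}

For $t\ge0$, the ATT given $Z_i=z$ is the observable mean $E[Y_{it}|D_i=1,Z_i=z]$ minus the counterfactual mean $E[Y_{it}(0)|D_i=1,Z_i=z]$. Only the latter has to be identified.

As in FI, the expectations that appear in definitions and statements are understood to exist. Conditional means at a point $z$ refer to a version of the conditional distribution for which Assumption \ref{a2} holds at every point. For other versions, ``all $z$'' should be read as ``almost all $z$.''

\section{Identification}\label{sec:id}

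Let $\omega=(\omega_1,\ldots,\omega_R)':\mathcal Z\to\mathbb R^R$ be the chosen transformations of the covariates. For each period $s$, define
\begin{gather*}
\beta_s\equiv E[Z_iZ_i'|D_i=0]^{-1}E[Z_iY_{is}|D_i=0],\\
\xi_{is}\equiv Y_{is}(0)-\beta_s'Z_i,\qquad
\bm\Omega_s\equiv E[\omega(Z_i)\xi_{is}|D_i=0].
\end{gather*}
Both $\beta_s$ and $\bm\Omega_s$ are determined by the observed distribution of the control group. We collect the pre-treatment periods in the matrices
\[
\bm\beta\equiv(\beta_{-1},\ldots,\beta_{-T_0}),\quad
\bm\Omega\equiv(\bm\Omega_{-1},\ldots,\bm\Omega_{-T_0}),\quad
\bm F\equiv(F_{-1},\ldots,F_{-T_0})
\]
and in the vectors $\bm Y_{i,pre}\equiv(Y_{i,-1},\ldots,Y_{i,-T_0})'$ and $\bm\epsilon_{i,pre}\equiv(\epsilon_{i,-1},\ldots,\epsilon_{i,-T_0})'$.

\subsection{Intuition of the dimension count}

Consider one factor, one pre-treatment period, and a period $t\ge0$. A combination $a_{-1}Y_{i,-1}(0)+a_tY_{it}(0)$ is free of $\lambda_i$ when
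\begin{equation}\label{eq:latent}
a_{-1}F_{-1}+a_tF_t=0.
\end{equation}
Such a combination follows a correctly specified linear regression on $Z_i$. Its residual is therefore orthogonal to $\omega(Z_i)$, which means that
\begin{equation}\label{eq:observed}
a_{-1}\bm\Omega_{-1}+a_t\bm\Omega_t=0.
\end{equation}
In the plane of weights $(a_{-1},a_t)$, the solutions of \eqref{eq:latent} fill at least a line. If $\bm\Omega_{-1}\ne0$, the solutions of \eqref{eq:observed} fill at most a line. The two sets are then the same line, and the observable equation \eqref{eq:observed} can stand in for the unobservable equation \eqref{eq:latent}. The general proof is this argument with $r$ equations in place of one.

\subsection{Main identification result}

The condition $\bm\Omega_{-1}\neq0$ generalizes to the rank condition of FI.

\begin{assumption}\label{a3}
$\rank\bm\Omega=r$.
\end{assumption}

Let $\bm W$ be any symmetric positive definite $R\times R$ matrix and $\bm W^{1/2}$ its symmetric positive definite square root. The superscript $+$ denotes the Moore--Penrose inverse.

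\begin{theorem}[FI, Theorem 1]\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold. For all $t\in\{0,\ldots,T_1\}$ and all $z\in\mathcal Z$,
\begin{multline}\label{eq:main}
E[Y_{it}(0)|D_i=1,Z_i=z]\\
=\bm\Omega_t'\bm W^{1/2}(\bm\Omega'\bm W^{1/2})^+\bigl(E[\bm Y_{i,pre}|D_i=1,Z_i=z]-\bm\beta'z\bigr)+\beta_t'z.
\end{multline}
In particular, the distribution of $(\bm Y_{i,pre},Y_{it},D_i,Z_i)$ identifies the counterfactual mean and the ATT in period $t$.
\end{theorem}

\begin{remark}
Formula \eqref{eq:main} is exactly that of FI. Their statement lists the observed outcomes only up to period $0$, which is a misprint when $t\ge1$, since $\beta_t$ and $\bm\Omega_t$ involve the period-$t$ outcomes of the controls. These outcomes are indispensable. Replacing $b_t$ by $b_t+c$ preserves Assumptions \ref{a1}--\ref{a3} and all data up to period $0$, but shifts the counterfactual mean by $c'z$.
\end{remark}

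\begin{remark}
The proof shows slightly more than the theorem. The row vector $\bm\Omega_t'\bm W^{1/2}(\bm\Omega'\bm W^{1/2})^+$ in \eqref{eq:main} may be replaced by $f'$ for any solution $f$ of $\bm\Omega f=\bm\Omega_t$. Moreover, Assumption \ref{a3} enters only through the inequality $\rank\bm\Omega\ge\rank(\bm F,F_t)$, so redundant factors are harmless.
\end{remark}

\section{Estimation}\label{sec:est}

Following FI, let unit $0$ be the only treated unit and let $i=1,\ldots,N_0$ be the controls. We fix $t\in\{0,\ldots,T_1\}$ and let $N_0=N-1\to\infty$. The first-step estimators are
\[
\hat\beta_s\equiv\Bigl(\sum_{i=1}^{N_0}Z_iZ_i'\Bigr)^{-1}\sum_{i=1}^{N_0}Z_iY_{is},\qquad
\hat{\bm\Omega}_s\equiv\frac1{N_0}\sum_{i=1}^{N_0}\omega(Z_i)(Y_{is}-\hat\beta_s'Z_i),
\]
and their pre-treatment values form the columns of $\hat{\bm\beta}$ and $\hat{\bm\Omega}$. Let $\hat{\bm W}^{1/2}$ be any consistent estimator of $\bm W^{1/2}$, put $\hat{\bm W}\equiv(\hat{\bm W}^{1/2})'\hat{\bm W}^{1/2}$, and let $\delta_{N_0}>0$ tend to zero. The Moore--Penrose and ridge estimators of $F_t^*\equiv\bm F^+F_t$ are
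\[
\hat F_t^*\equiv(\hat{\bm W}^{1/2}\hat{\bm\Omega})^+\hat{\bm W}^{1/2}\hat{\bm\Omega}_t,\qquad
\tilde F_t^*\equiv(\hat{\bm\Omega}'\hat{\bm W}\hat{\bm\Omega}+\delta_{N_0}\bm I)^{-1}\hat{\bm\Omega}'\hat{\bm W}\hat{\bm\Omega}_t.
\]
The untreated outcome of unit $0$ is estimated by
\[
\hat Y_{0,t}(0)\equiv(\hat F_t^*)'(\bm Y_{0,pre}-\hat{\bm\beta}'Z_0)+\hat\beta_t'Z_0,
\]
or by $\tilde Y_{0,t}(0)$, which has $\tilde F_t^*$ in place of $\hat F_t^*$.

\begin{assumption}\label{a4}
The control units are identically distributed, and in the control group all $Y_{is}$, $Z_i$, and $\omega(Z_i)$ have finite fourth moments.
\end{assumption}

The first estimator is intended for the case in which $\bm\Omega$ has full rank.

\begin{theorem}[FI, Theorem 2]\label{t2}
If Assumptions \ref{a1}--\ref{a4} hold and $R=r$ or $T_0=r$, then
\[
\hat Y_{0,t}(0)=Y_{0,t}(0)-\epsilon_{0,t}+(F_t^*)'\bm\epsilon_{0,pre}+O_p\Bigl(\frac1{\sqrt{N_0}}\Bigr).
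\]
\end{theorem}

The second estimator needs no such restriction.

\begin{theorem}[FI, Theorem 3]\label{t3}
If Assumptions \ref{a1}--\ref{a4} hold, then
\[
\tilde Y_{0,t}(0)=Y_{0,t}(0)-\epsilon_{0,t}+(F_t^*)'\bm\epsilon_{0,pre}+O_p\Bigl(\frac1{\sqrt{N_0}}+\delta_{N_0}+\frac1{\delta_{N_0}N_0}\Bigr).
\]
\end{theorem}

As FI point out, \citet{IKM} obtain a rate of the same form for their own regularized estimator. Two remarks compare our proof with the original one.

\begin{remark}\label{rem:gap}
FI split $\tilde F_t^*-F_t^*$ into three terms and bound the second by $O_p((\delta_{N_0}N_0)^{-1/2})$. The rate in Theorem \ref{t3} does not in general absorb this bound. For $\delta_{N_0}=N_0^{-1/2}$, the bound is of order $N_0^{-1/4}$, whereas the theorem asserts $N_0^{-1/2}$. We avoid the loss by using the fact that $F_t^*$ lies in the range of $\bm\Omega'$. The theorem is therefore correct as FI state it.
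\end{remark}

\begin{remark}
The proof of Lemma 1(a) in FI uses $\hat{\bm W}^{1/2}-\bm W^{1/2}=O_p(N_0^{-1/2})$, although only consistency is assumed. We need no rate, because we compare $\hat{\bm W}^{1/2}\hat{\bm\Omega}$ with $\hat{\bm W}^{1/2}\bm\Omega$, which carries the same weighting matrix.
\end{remark}

\section{Conclusion}\label{sec:con}

We have shown that the identification theorem of FI follows from one inclusion of null spaces and one chain of rank inequalities. The loadings disappear in the first line of the proof and never have to be recovered. Both estimation theorems then follow from a single deterministic inequality. Since the estimators are unchanged, we refer to the simulations in FI for their finite-sample behavior.

\appendix

\section{Proofs of the main results}\label{app:a}

Besides the rank--nullity theorem, the proof of Theorem \ref{t1} uses one textbook fact. If the system $\bm Bf=y$ is solvable, then $\bm B^+y$ is its unique solution of least Euclidean norm \citep[Chapter 3]{BG}.

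\begin{proof}[Proof of Theorem \ref{t1}]
Fix $t\ge0$, and let all sums run over $s=-1,\ldots,-T_0,t$. Take any weights $a=(a_s)$ with $\sum a_sF_s=0$. By \eqref{eq:model},
\[
\sum a_sY_{is}(0)=\Bigl(\sum a_sb_s\Bigr)'Z_i+\sum a_s\epsilon_{is}.
\]
The last sum has mean zero given $(D_i,Z_i)$, so regressing on $Z_i$ in the control group gives $\sum a_s\beta_s=\sum a_sb_s$. Hence, for treated and control units alike,
\begin{equation}\label{eq:contrast}
\sum a_s\xi_{is}=\sum a_s\epsilon_{is}.
\end{equation}
Multiplying by $\omega(Z_i)$ and taking the mean given $D_i=0$ yields $\sum a_s\bm\Omega_s=0$.

We have shown that $\ker(\bm F,F_t)\subseteq\ker(\bm\Omega,\bm\Omega_t)$. Since $(\bm F,F_t)$ has $r$ rows, Assumption \ref{a3} gives
\[
r=\rank\bm\Omega\le\rank(\bm\Omega,\bm\Omega_t)\le\rank(\bm F,F_t)\le r,
\]
so equality holds throughout. Equality in the first inequality says that $\bm\Omega f=\bm\Omega_t$ is solvable. Equality in the second says that the two kernels coincide, so $\bm\Omega f=\bm\Omega_t$ and $\bm Ff=F_t$ have the same solutions. Multiplication by $\bm W^{1/2}$ does not change the solutions either, and the one of least norm is therefore
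\begin{equation}\label{eq:fstar}
F_t^*=\bm F^+F_t=\bm\Omega^+\bm\Omega_t=(\bm W^{1/2}\bm\Omega)^+\bm W^{1/2}\bm\Omega_t.
\end{equation}

As $\bm FF_t^*=F_t$, we may take $a=(-(F_t^*)',1)'$ in \eqref{eq:contrast}, which becomes
\begin{equation}\label{eq:unit}
Y_{it}(0)=(F_t^*)'(\bm Y_{i,pre}-\bm\beta'Z_i)+\beta_t'Z_i+\epsilon_{it}-(F_t^*)'\bm\epsilon_{i,pre}.
\end{equation}
The errors have mean zero given $D_i=1$ and $Z_i=z$. Taking this conditional mean and inserting the transpose of the last expression in \eqref{eq:fstar} gives \eqref{eq:main}.
\end{proof}

For the estimation results, $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We write $\sigma_j(\bm B)$ for the $j$th largest singular value of $\bm B$, with $\sigma_j(\bm B)=0$ for $j>\rank\bm B$. We use Lemma \ref{lem} in Appendix \ref{app:b} and Weyl's inequality, $|\sigma_j(\bm B)-\sigma_j(\bm C)|\le\|\bm B-\bm C\|$ for matrices of equal size \citep[Section 7.3]{HJ}.

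\begin{proof}[Proof of Theorems \ref{t2} and \ref{t3}]
Write $h\equiv N_0^{-1/2}$ and $\bm S\equiv\hat{\bm W}^{1/2}$. Set $\delta=0$ for Theorem \ref{t2} and $\delta=\delta_{N_0}$ for Theorem \ref{t3}.

By Assumption \ref{a4} and Chebyshev's inequality, the control-group averages of $Z_iZ_i'$, $Z_iY_{is}$, $\omega(Z_i)Z_i'$, and $\omega(Z_i)Y_{is}$ are within $O_p(h)$ of their means. The first-step estimators are functions of these averages, and by Assumption \ref{a2} these functions are smooth near the means. Hence, for every $s$,
\begin{equation}\label{eq:first}
\hat\beta_s-\beta_s=O_p(h),\qquad\hat{\bm\Omega}_s-\bm\Omega_s=O_p(h).
\end{equation}
The matrix $\bm B\equiv\bm S\hat{\bm\Omega}$ thus converges in probability to $\bm W^{1/2}\bm\Omega$, which has rank $r$. It is also within $O_p(h)$ of $\bm S\bm\Omega$, which has rank at most $r$. We may work on the event, of probability tending to one, that $\bm S$ is invertible and $\sigma_r(\bm B)>0$. Weyl's inequality gives
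\begin{equation}\label{eq:sv}
1/\sigma_r(\bm B)=O_p(1),\qquad\sigma_{r+1}(\bm B)=O_p(h).
\end{equation}

By \eqref{eq:fstar}, $f\equiv F_t^*$ is the least-norm solution of $\bm\Omega f=\bm\Omega_t$. It is therefore orthogonal to $\ker\bm\Omega$, so $f=\bm\Omega'w$ for a non-random vector $w$. Put $y\equiv\bm S\hat{\bm\Omega}_t$ and $v\equiv(\bm S')^{-1}w=O_p(1)$. By \eqref{eq:first},
\begin{align*}
y-\bm Bf&=\bm S\{(\hat{\bm\Omega}_t-\bm\Omega_t)-(\hat{\bm\Omega}-\bm\Omega)f\}=O_p(h),\\
f-\bm B'v&=(\bm\Omega-\hat{\bm\Omega})'w=O_p(h).
\end{align*}
With $\bm K$ as in Lemma \ref{lem}, the vector $\bm Ky$ is $\hat F_t^*$ if $\delta=0$ and $\tilde F_t^*$ if $\delta=\delta_{N_0}$. The lemma gives
\begin{equation}\label{eq:bound}
\|\bm Ky-f\|\le\|\bm K\|\,O_p(h+\delta)+O_p(h).
\end{equation}

In the formula for $\|\bm K\|$ in the lemma, the terms with $j\le r$ are at most $1/\sigma_r(\bm B)$. If $R=r$ or $T_0=r$, there are no other terms. Then $\|\bm K\|=O_p(1)$ by \eqref{eq:sv}, and \eqref{eq:bound} gives $\hat F_t^*-F_t^*=O_p(h)$. If $\delta>0$, the terms with $j>r$ are at most $\sigma_{r+1}(\bm B)/\delta$. Then $\|\bm K\|=O_p(1+h/\delta)$, and \eqref{eq:bound} gives
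\[
\tilde F_t^*-F_t^*=O_p\bigl((1+h/\delta)(h+\delta)\bigr)=O_p(h+\delta+h^2/\delta).
\]

Finally, $(\bm Y_{0,pre},Z_0)$ is a fixed random vector and hence $O_p(1)$. By \eqref{eq:first}, either estimator of $Y_{0,t}(0)$ equals
\[
(F_t^*)'(\bm Y_{0,pre}-\bm\beta'Z_0)+\beta_t'Z_0+O_p(\|\bm Ky-f\|+h).
\]
By \eqref{eq:unit} with $i=0$, the first two terms sum to $Y_{0,t}(0)-\epsilon_{0,t}+(F_t^*)'\bm\epsilon_{0,pre}$. This proves both theorems.
\end{proof}

\section{Auxiliary Lemma}\label{app:b}

The following deterministic bound treats the ridge and Moore--Penrose inverses together.

\begin{lemma}\label{lem}
Let $\bm B\neq0$ be a real $m\times n$ matrix with positive singular values $\sigma_1\ge\cdots\ge\sigma_k$. Let $\bm K=(\bm B'\bm B+\delta\bm I)^{-1}\bm B'$ if $\delta>0$, and $\bm K=\bm B^+$ if $\delta=0$. Then $\|\bm K\|=\max_{j\le k}\sigma_j/(\sigma_j^2+\delta)$, and for all $y,v\in\mathbb R^m$ and $f\in\mathbb R^n$,
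\[
\|\bm Ky-f\|\le\|\bm K\|\bigl(\|y-\bm Bf\|+\delta\|v\|\bigr)+\|f-\bm B'v\|.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
Take a singular value decomposition $\bm B=\sum_{j\le k}\sigma_jp_jq_j'$, with orthonormal families $(p_j)$ and $(q_j)$. For every $\delta\ge0$,
\[
\bm K=\sum_{j\le k}\frac{\sigma_j}{\sigma_j^2+\delta}\,q_jp_j',
\]
which gives the formula for $\|\bm K\|$. The matrix $\bm I-\bm K\bm B$ multiplies $q_j$ by $\delta/(\sigma_j^2+\delta)$ and fixes every vector orthogonal to $q_1,\ldots,q_k$. Hence $\|\bm I-\bm K\bm B\|\le1$ and $(\bm I-\bm K\bm B)\bm B'=\delta\bm K$. The latter identity implies
\[
\bm Ky-f=\bm K(y-\bm Bf-\delta v)-(\bm I-\bm K\bm B)(f-\bm B'v),
\]
and the triangle inequality completes the proof.
\end{proof}

\end{document}
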